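# A greedy formula for the convex envelope of mixed 0–1 mean-risk functions over centered polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the risk function $\sqrt{F(x)+y^\top Qy}$, where $x$ is binary, $F$ is nonnegative, nondecreasing and submodular, and $Q$ is positive definite. The vector $y$ ranges over a *centered* polytope, that is, one in which every face contains the minimum-variance point of its affine hull. We give an explicit description of the convex hull of the epigraph in the original variables. The convex envelope is a nested radical, which a greedy algorithm computes together with a supporting inequality. For independent returns on $\{0,1\}^n\times[0,1]^m$, exact separation takes $O(n\log n+m\log m)$ arithmetic operations and square roots. Without centeredness the envelope need not be expressible by radicals, and without monotonicity linear optimization over the hull is NP-hard.

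*Keywords:* Conic integer programming; Mean-risk minimization; Convex envelopes; Submodular functions; Greedy algorithm

## 1. Introduction

A risk-averse decision maker weighs the expected cost of a plan against its standard deviation. Many plans combine indivisible commitments, such as projects or facilities, with positions that can be scaled within given limits. They lead to problems of the form

$$\min\Big\{ax+by+\Omega\sqrt{F(x)+y^\top Qy}\ :\ (x,y)\in X\Big\},\qquad X\subseteq\{0,1\}^n\times Y. \tag{1}$$

Here $F(x)$ is the variance of the binary decisions, $Q$ is the covariance matrix of the continuous ones, $Y\subseteq\mathbb R^m$ is a polytope, and $\Omega>0$. The two groups of returns are uncorrelated with each other. The strongest convex underestimator of the objective that does not use the side constraints in $X$ is its convex envelope over $\{0,1\}^n\times Y$.

Atamtürk and Narayanan [3] consider independent returns, so that $F(x)=\sigma^2+cx$ and $Q$ is diagonal. Their main theorem states that for $m=0$ the extended polymatroid inequalities and the bounds describe the convex hull of the epigraph; see also Edmonds [8] and Lovász [12]. These inequalities are separated by sorting. For $Y=[0,1]^m$ they give valid conic quadratic inequalities, but no complete description, and they ask to which other functions their results extend.

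Atamtürk and Gómez [1] find the hull for independent returns when the continuous variables have no upper bounds. For bounded variables they settle the case $n=m=1$, discuss the difficulty of the general case, and give valid inequalities for it. Kılınç-Karzan et al. [11] and Du et al. [7] generalize the unbounded case to other conic sets. Their results depend on the freedom to rescale the continuous variables, which bounds remove. Atamtürk and Jeon [2] and Gómez [9] study the model with indicator constraints; the hull is given in [9] for unbounded variables and for the bounded two-variable case. In the pure binary case, Yu and Ahmed [16] and Yu and Küçükyavuz [17] add a cardinality constraint, and Qian et al. [13] add generalized upper bounds. Khajavirad and Sahinidis [10] combine submodularity with convexity to obtain closed-form envelopes for a different class, consisting of product functions.

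In this paper we extend the theorem of [3], together with its greedy separation, to bounded continuous variables for all $n$ and $m$. This completes the description left open in [3] and [1]. The result holds for every nonnegative nondecreasing submodular $F$ and every polytope $Y$ that is centered with respect to $Q$. It therefore also covers some models with correlations and budget constraints.

Section 2 gives a class of valid inequalities and a criterion for one of them to be tight. Section 3 introduces centered polytopes and an analogue of sorting for their points. Section 4 presents the greedy algorithm and the main result, Theorem 1. Section 5 shows that neither centeredness nor monotonicity can simply be dropped. Section 6 closes with extensions to $L_p$ norms and to several risk terms.

## 2. Preliminaries

In this section $Y$ is an arbitrary nonempty polytope. Let $N:=\{1,\dots,n\}$, and identify a subset $S$ of $N$ with its indicator vector $\chi_S$. Unless stated otherwise, $Q$ is symmetric positive definite and $F:2^N\to\mathbb R_+$ is nondecreasing and submodular. Thus the increments $F(S\cup i)-F(S)$, $i\notin S$, are nonnegative and do not increase with $S$.

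Besides $\sigma^2+cx$ with $c\ge0$, an example is $F(x)=\sigma^2+x^\top Cx$ for a symmetric matrix $C$ with

$$C_{ij}\le0\quad(i\ne j),\qquad C_{ii}\ge2\sum_{j\ne i}|C_{ij}|. \tag{2}$$

Indeed, its increments are $C_{ii}+2\sum_{j\in S}C_{ij}$.

The linear terms and the factor $\Omega$ in (1) can be absorbed into the epigraph variable. So we let

$$h(x,y):=\sqrt{F(x)+y^\top Qy},\qquad \mathcal R_h:=\operatorname{conv}\{(x,y,z)\in\{0,1\}^n\times Y\times\mathbb R: h(x,y)\le z\}.$$

The set $\mathcal R_h$ is the sum of a compact convex set and a ray. It is the epigraph of a function $\Phi$ on $[0,1]^n\times Y$, the convex envelope of $h$.

For a permutation $((1),\dots,(n))$ of $N$, let $S_k:=\{(1),\dots,(k)\}$ and $S_0:=\emptyset$. Edmonds [8] showed that every submodular function $g$ satisfies

$$g(S_0)+\sum_{k=1}^n\big(g(S_k)-g(S_{k-1})\big)x_{(k)}\le g(x),\qquad x\in\{0,1\}^n. \tag{3}$$

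We apply (3) after minimizing out the continuous variables, as is usual in nonlinear lifting [14]. For $\beta\in\mathbb R^m$ let

$$g_\beta(S):=\min_{y\in Y}\{h(S,y)-\beta y\}. \tag{4}$$

**Proposition 1.** *For every $\beta$ and every permutation, the following* mixed polymatroid inequality *is valid for $\mathcal R_h$:*

$$g_\beta(S_0)+\sum_{k=1}^n\big(g_\beta(S_k)-g_\beta(S_{k-1})\big)x_{(k)}+\beta y\le z. \tag{5}$$

**Proof.** We have $g_\beta=\psi\circ F$, where $\psi(s):=\min_{y\in Y}\{\sqrt{s+y^\top Qy}-\beta y\}$ is concave and nondecreasing on $\mathbb R_+$. Let $S\subseteq T$ and $i\notin T$, and put $\Delta:=F(T\cup i)-F(T)\ge0$. Then

$$\psi(F(T)+\Delta)-\psi(F(T))\le\psi(F(S)+\Delta)-\psi(F(S))\le\psi(F(S\cup i))-\psi(F(S)).$$

Hence $g_\beta$ is submodular. Now (5) follows from (3) and $g_\beta(x)+\beta y\le h(x,y)$. □

The difficulty lies in choosing $\beta$ for a given point. For $\bar x\in[0,1]^n$, take a permutation with $\bar x_{(1)}\ge\dots\ge\bar x_{(n)}$ and put

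$$\xi_0:=1,\qquad \xi_k:=\bar x_{(k)}\ \ (1\le k\le n),\qquad \xi_{n+1}:=0,\qquad \lambda_k:=\xi_k-\xi_{k+1}\ \ (0\le k\le n).$$

Then $\bar x=\sum_{k=0}^n\lambda_k\chi_{S_k}$ is a convex combination.

**Proposition 2.** *Fix $\beta$. Suppose that $y^k$ attains the minimum in (4) for $S=S_k$, $0\le k\le n$, and that $\bar y=\sum_k\lambda_ky^k$. Then*

$$\Phi(\bar x,\bar y)=\sum_{k=0}^n\lambda_kh(S_k,y^k),$$

*and the left-hand side of (5) takes this value at $(\bar x,\bar y)$.*

**Proof.** Each point $(\chi_{S_k},y^k,h(S_k,y^k))$ belongs to $\mathcal R_h$ and satisfies the valid inequality (5) with equality. The same is true of their convex combination with weights $\lambda_k$. □

## 3. Continuous variables

In this section we identify the polytopes on which $\beta$ will be found explicitly. We write $\langle u,v\rangle:=u^\top Qv$ and $\|u\|^2:=\langle u,u\rangle$. Orthogonality always refers to this inner product.

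For a nonempty face $G$ of $Y$, let $o(G)$ be the point of minimum norm in the affine hull of $G$. It satisfies

$$\langle o(G),y\rangle=\|o(G)\|^2,\qquad y\in\operatorname{aff}G. \tag{6}$$

**Definition 1.** The polytope $Y$ is *centered* (with respect to $Q$) if $o(G)\in G$ for every nonempty face $G$, including $G=Y$.

For $Y=-Y$ this is the condition MINSUB that Burger et al. [6] impose on the support function of $Y$ in their work on nonlinear spectral decompositions. Propositions 3(ii) and 4 below have counterparts in that theory [5,6], and we include proofs for completeness.

Recall that a *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its principal submatrices have nonnegative inverses.

**Proposition 3.**

(i) *The cube $[0,1]^m$ is centered if and only if $Q$ is a Stieltjes matrix with $Q\mathbf 1\ge0$. In particular, it is centered if $Q$ is diagonal.*

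(ii) *The cube $[-1,1]^m$ is centered if $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ for all $i$.*

(iii) *The simplex $\{y\ge0:\mathbf 1y\le1\}$ is centered if $Q$ is a Stieltjes matrix. It is also centered if $Q^{-1}$ is a Stieltjes matrix and $Q^{-1}\mathbf 1\ge0$.*

(iv) *Faces of centered polytopes are centered. So are products of centered polytopes, with respect to the corresponding block diagonal matrix.*

**Proof.** On a face $G$ of a cube, let $R$ index the free coordinates and $T$ the fixed ones. Then $o=o(G)$ is determined by $(Qo)_R=0$.

(i) Under the stated conditions,

$$Q_{RR}\,o_R=-Q_{RT}\,o_T\ge0,\qquad Q_{RR}(\mathbf 1-o)_R=(Q\mathbf 1)_R-Q_{RT}(\mathbf 1-o)_T\ge0.$$

Hence $0\le o_R\le\mathbf 1$. Conversely, take $R=\{i\}$. Fixing $y_j=1$ and the other coordinates at $0$ gives $o_i=-Q_{ij}/Q_{ii}$, so $Q_{ij}\le0$. Fixing all coordinates in $T$ at $1$ gives $o_i=1-(Q\mathbf 1)_i/Q_{ii}$, so $(Q\mathbf 1)_i\ge0$.

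(ii) Suppose first that the dominance is strict. If $\max_j|o_j|>1$, the maximum is attained at some $i\in R$, and this contradicts $(Qo)_i=0$. The general case follows by using $Q+\varepsilon I$ and letting $\varepsilon\downarrow0$.

(iii) A face that contains the origin has $o(G)=0$. Any other face is $\{y\ge0:y_T=0,\ \mathbf 1y=1\}$ for a partition $(R,T)$ of the indices, and $o_R$ is a positive multiple of $Q_{RR}^{-1}\mathbf 1$. This vector is nonnegative if $Q$ is a Stieltjes matrix. In the second case let $B=Q^{-1}$ and $u=B\mathbf 1\ge0$. From $Qu=\mathbf 1$ and $Q_{RR}B_{RT}+Q_{RT}B_{TT}=0$ we get

$$Q_{RR}^{-1}\mathbf 1=u_R+Q_{RR}^{-1}Q_{RT}u_T=u_R-B_{RT}B_{TT}^{-1}u_T\ge0.$$

(iv) This follows directly from the definition. □

The second case of (iii) allows positive correlations. For instance, it covers $Q=D+\kappa\mathbf 1\mathbf 1^\top$ with $D$ a positive diagonal matrix and $\kappa\ge0$.

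**Proposition 4.** *If $Y$ is centered and $G$ is a nonempty face, then every point of $G$ maximizes $\langle o(G),y\rangle$ over $y\in Y$.*

**Proof.** Let $o=o(G)$. By (6) the function is constant on $G$, so we may assume $G\ne Y$. The cone of feasible directions of $Y$ at a relative interior point of $G$ is generated by its minimal proper faces [15, Ch. 8]. These correspond to the faces $H$ of $Y$ that have $G$ as a facet. It therefore suffices to prove $\langle o,y-o\rangle\le0$ for $y$ in such a face $H$.

Let $\nu$ be the outer unit normal of $G$ within $\operatorname{aff}H$. By (6), $o-o(H)$ is orthogonal to all directions of $G$, so $o-o(H)=\theta\nu$ for some $\theta$. Since $o(H)\in H$, we have $\theta\ge0$. For $y\in H$,

$$\langle o,y-o\rangle=\langle o(H),y-o\rangle+\theta\langle\nu,y-o\rangle\le0,$$

because the first term vanishes by (6). □

By (6), $\|y\|^2=\|o(Y)\|^2+\|y-o(Y)\|^2$ on $Y$. We may thus translate a centered $Y$ by $-o(Y)$ and add $\|o(Y)\|^2$ to $F$. The translated polytope is centered and contains the origin. *For the rest of this section and in Section 4, $Y$ is centered and, without loss of generality, $0\in Y$.*

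The next result plays the role of sorting. It is a version of the classical dissection of a polytope into orthoschemes.

**Proposition 5.** *For every $\bar y\in Y$ there are faces $Y=G_0\supset G_1\supset\dots\supset G_\ell$ with $0\le\ell\le m$, and numbers $1\ge\eta_1\ge\dots\ge\eta_\ell>0$, such that*

$$\bar y=\sum_{j=1}^\ell\eta_jv_j,\qquad\text{where } o_j:=o(G_j),\quad v_j:=o_j-o_{j-1}\ne0. \tag{7}$$

*The vectors $v_j$ are pairwise orthogonal. The representation is found with at most $m$ ratio tests and $m$ linear systems.*

**Proof.** Start with $p_0=\bar y$ and $o_0=0$. Given $p_{j-1}\in G_{j-1}$, stop if $p_{j-1}=o_{j-1}$. Otherwise let $p_j$ be the last point of $Y$ on the ray from $o_{j-1}$ through $p_{j-1}$. This point lies in $G_{j-1}$.

Some inequality defining $Y$ is tight at $p_j$ and violated beyond it, and hence slack at $o_{j-1}$. Let $G_j$ be the face of $G_{j-1}$ on which this inequality is tight. Then $p_j\in G_j$ and $o_{j-1}\notin G_j$, so the dimension drops and $v_j\ne0$. For some $\theta_j\in(0,1]$,

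$$p_{j-1}-o_{j-1}=\theta_j\big(v_j+(p_j-o_j)\big).$$

Thus (7) holds with $\eta_j=\theta_1\cdots\theta_j$. Finally, (6) gives $\langle o_i,v_j\rangle=0$ for all $i<j$, which implies orthogonality. □

**Remark 1.** If $Q$ is diagonal and $Y=[0,1]^m$, then (7) is obtained by sorting. The $\eta_j$ are the positive entries of $\bar y$ in nonincreasing order, and the $v_j$ are the corresponding unit vectors. The face $G_j$ fixes the first $j$ of these coordinates at $1$.

## 4. Mixed 0–1 optimization

In this section we compute $\Phi$ by merging the two sorted lists $\xi$ and $\eta$. Fix $(\bar x,\bar y)\in[0,1]^n\times Y$. Take $S_k,\xi_k,\lambda_k$ from Section 2 and a representation (7), and put

$$d_j:=\|v_j\|^2>0,\qquad r_{kj}:=\sqrt{F(S_k)+d_1+\dots+d_j}=h(S_k,o_j).$$

**Greedy algorithm.** Start from the state $(k,j,w)=(0,0,0)$, and repeat the following until $(k,j)=(n+1,\ell)$.

- If $j<\ell$, and either $k=n+1$ or
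$$(\eta_{j+1}-\xi_k)\,r_{kj}>w, \tag{8}$$
perform *$y$-step $j+1$*: replace $w$ by $\sqrt{w^2+d_{j+1}(\eta_{j+1}-\xi_k)^2}$ and increase $j$ by one.
- Otherwise perform *$x$-step $k$*: replace $w$ by $w+\lambda_kr_{kj}$ and increase $k$ by one.

Let $w^*$ be the final value of $w$.

Write $j(k)$ for the value of $j$ during $x$-step $k$, and $k(j)$ for the value of $k$ during $y$-step $j$. Then $y$-step $j$ precedes $x$-step $k$ exactly when $j\le j(k)$, or equivalently when $k\ge k(j)$. Let $w_j^-$ and $w_j^+$ be the values of $w$ just before and just after $y$-step $j$, and let $\delta_j:=\eta_j-\xi_{k(j)}$. The rule of the algorithm gives $\delta_j>0$, and hence $w_j^+>0$.

A backward pass defines

$$\rho_\ell:=1,\qquad \rho_{j-1}:=\rho_j\frac{w_j^-}{w_j^+},\qquad \gamma_j:=\rho_j\frac{\delta_j}{w_j^+},\qquad j=\ell,\dots,1. \tag{9}$$

Since $w$ never decreases, all these numbers are positive, except that $\rho_0=0$ when $\ell\ge1$ and $w_1^-=0$. From $(w_j^+)^2=(w_j^-)^2+d_j\delta_j^2$ we get $\rho_j^2=\rho_{j-1}^2+d_j\gamma_j^2$. Therefore

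$$\rho_j^2+\sum_{i>j}d_i\gamma_i^2=1,\qquad 0\le j\le\ell. \tag{10}$$

The numbers $t_k$ in the next proposition will be the values of $h$ at the points $(\chi_{S_k},y^k)$ of Proposition 2. They depend on the whole run of the algorithm, yet the local test (8) orders them correctly relative to the numbers $1/\gamma_j$.

**Proposition 6.** *There are $t_0,\dots,t_n\ge0$ with the following properties.*

(a) *$\rho_{j(k)}t_k=r_{k,j(k)}$ for all $k$.*

(b) *$\gamma_j\sum_{k<k(j)}\lambda_kt_k=\delta_j$ for all $j$, and $\sum_{k=0}^n\lambda_kt_k=w^*$.*

(c) *Label $x$-step $k$ with $t_k$ and $y$-step $j$ with $1/\gamma_j$. Then the labels are nondecreasing along the run of the algorithm.*

**Proof.** We first record two consequences of the rule. Let $(k,j,w)$ be the state between two consecutive steps.

If an $x$-step is followed by a $y$-step, then (8) failed before the $x$-step. That is, $(\eta_{j+1}-\xi_{k-1})r_{k-1,j}\le w-\lambda_{k-1}r_{k-1,j}$, or

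$$\delta_{j+1}\,r_{k-1,j}\le w. \tag{11}$$

If a $y$-step is followed by an $x$-step, then $k\le n$, and so $\delta_jr_{k,j-1}>w_j^-$. Squaring and adding $d_j\delta_j^2$ to both sides gives

$$\delta_j\,r_{kj}>w. \tag{12}$$

Define $t_k$ by (a) whenever $\rho_{j(k)}>0$. The remaining case is $\rho_0=0$ and $k<k(1)$. Here $1-\xi_{k(1)}\ge\delta_1>0$, and we set

$$t_k:=\frac{\delta_1}{\gamma_1(1-\xi_{k(1)})}\le\frac1{\gamma_1}. \tag{13}$$

In this case (11) with $w=w_1^-=0$ gives $r_{k(1)-1,0}=0$. As $F$ is nondecreasing, $r_{k0}=0$ for all $k<k(1)$. Thus (a) holds for every $k$.

For (b), we claim that every state $(k,j,w)$ satisfies

$$w=\rho_j\sum_{i<k}\lambda_it_i. \tag{14}$$

This is true initially, and an $x$-step preserves it by (a). A $y$-step with $w_j^->0$ multiplies $w$ and $\rho$ by the same factor, by (9). A $y$-step with $w_j^-=0$ has $j=1$, and then (13) gives $\sum_{i<k(1)}\lambda_it_i=\delta_1/\gamma_1=w_1^+/\rho_1$. This proves (14). Applying it just after $y$-step $j$, and at the final state, gives (b).

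For (c), let $(k,j,w)$ again be the state between two consecutive steps. If $\rho_j=0$, the two labels are in order by (13). Otherwise multiply both labels by $\rho_j$. By (a), (b) and (14):

- the earlier label becomes $r_{k-1,j}$ for an $x$-step and $w/\delta_j$ for a $y$-step;
- the later label becomes $r_{kj}$ for an $x$-step and $w/\delta_{j+1}$ for a $y$-step.

Two $x$-steps are in order because $F$ is nondecreasing. Two $y$-steps are in order because $\eta_j\ge\eta_{j+1}$. The two mixed cases are (11) and (12). □

We can now state the main result. Define

$$\beta:=Q\sum_{j=1}^\ell\gamma_jv_j,\qquad \alpha_k:=\rho_{j(k)}\,r_{k,j(k)}-\sum_{j\le j(k)}d_j\gamma_j\quad(0\le k\le n).$$

**Theorem 1.** *Let $F$ be nonnegative, nondecreasing and submodular, let $Q$ be positive definite, and let $Y$ be a centered polytope, normalized so that $0\in Y$. For every $(\bar x,\bar y)\in[0,1]^n\times Y$, the greedy algorithm returns*

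$$w^*=\Phi(\bar x,\bar y).$$

*Moreover,*

$$\alpha_0+\sum_{k=1}^n(\alpha_k-\alpha_{k-1})x_{(k)}+\beta y\le z \tag{15}$$

*is a mixed polymatroid inequality whose left-hand side equals $w^*$ at $(\bar x,\bar y)$. Consequently $\mathcal R_h$ is the set of points in $[0,1]^n\times Y\times\mathbb R$ that satisfy all inequalities (15).*

**Proof.** Let $u:=\sum_j\gamma_jv_j$, so that $\beta y=\langle u,y\rangle$. We verify the hypotheses of Proposition 2 for the points

$$y^k:=\sum_{j=1}^\ell\min\{1,\gamma_jt_k\}\,v_j,\qquad 0\le k\le n.$$

Fix $k$ and put $J:=j(k)$. Proposition 6(c) gives

$$\gamma_1\ge\dots\ge\gamma_\ell,\qquad \gamma_jt_k\ge1\ \ (j\le J),\qquad \gamma_jt_k\le1\ \ (j>J).$$

*Feasibility.* The coefficients in $y^k$ are nonincreasing, lie in $[0,1]$, and equal $1$ for $j\le J$. Hence $y^k$ is a convex combination of $o_J,\dots,o_\ell$, and $y^k\in G_J$.

*Value.* By orthogonality, (10) and Proposition 6(a),

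$$h(S_k,y^k)^2=r_{kJ}^2+t_k^2\sum_{j>J}d_j\gamma_j^2=\rho_J^2t_k^2+(1-\rho_J^2)t_k^2=t_k^2.$$

*Optimality.* Suppose $t_k>0$. We have

$$t_ku-y^k=\sum_{j\le J}(\gamma_jt_k-1)v_j.$$

The coefficients are nonnegative and nonincreasing, so this vector is a nonnegative combination of $o_1,\dots,o_J$. Since $y^k\in G_J\subseteq G_j$ for $j\le J$, Proposition 4 gives $\langle t_ku-y^k,\,y-y^k\rangle\le0$ for all $y\in Y$. The gradient inequality for the convex function $h(S_k,\cdot)$ now yields

$$h(S_k,y)-h(S_k,y^k)\ge\frac{\langle y^k,y-y^k\rangle}{t_k}\ge\langle u,y-y^k\rangle,\qquad y\in Y.$$

If $t_k=0$, then $y^k=0$ and $F(S_k)=0$. By (10), $\|u\|\le1$, and so $h(S_k,y)=\|y\|\ge\langle u,y\rangle$ for all $y$.

In both cases $y^k$ attains the minimum in (4) for $S_k$, and

$$g_\beta(S_k)=t_k-\langle u,y^k\rangle=t_k-\sum_{j\le J}d_j\gamma_j-(1-\rho_J^2)t_k=\alpha_k.$$

So (15) is an instance of (5).

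*Average.* By Proposition 6(b), the coefficient of $v_j$ in $\sum_k\lambda_ky^k$ is

$$\gamma_j\sum_{k<k(j)}\lambda_kt_k+\sum_{k\ge k(j)}\lambda_k=\delta_j+\xi_{k(j)}=\eta_j.$$

Hence $\sum_k\lambda_ky^k=\bar y$.

Proposition 2 now gives $\Phi(\bar x,\bar y)=\sum_k\lambda_kt_k=w^*$ and shows that the left-hand side of (15) equals $w^*$ at $(\bar x,\bar y)$. Thus $(\bar x,\bar y,\bar z)$ either belongs to $\mathcal R_h$ or violates the valid inequality (15). □

**Remark 2.** For $m=0$ there are no $y$-steps and $\alpha_k=\sqrt{F(S_k)}$. With $F(x)=\sigma^2+cx$ we recover Theorem 1 of [3]. For $n=m=1$ and $Y=[0,1]$ the envelope has two pieces, according to the outcome of (8) at $k=1$. This is the case solved in [1].

**Remark 3.** Once $\bar x$ is sorted and (7) and the $d_j$ are known, the two passes take $O(n+m)$ arithmetic operations, comparisons and square roots, and $n+1$ evaluations of $F$. By Remark 1, exact separation for independent returns on $\{0,1\}^n\times[0,1]^m$ therefore takes $O(n\log n+m\log m)$ such operations.

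**Example.** Let $h=\sqrt{4+36x_1+122x_2+9y_1^2+25y_2^2}$ and $Y=[0,1]^2$, and take $\bar x=(\frac12,\frac14)$ and $\bar y=(\frac34,\frac12)$. The steps are of types $x,y,x,y,x$, and $w$ takes the values $1,\frac54,3,\frac{13}4,\frac{27}4$. Near this point,

$$\Phi(x,y)=\sqrt{\Big(\sqrt{4(1-x_1)^2+9(y_1-x_1)^2}+7(x_1-x_2)\Big)^2+25(y_2-x_2)^2}+14x_2.$$

The backward pass gives $\rho=(\frac{48}{65},\frac{12}{13},1)$ and $\gamma=(\frac{12}{65},\frac1{13})$. Inequality (15) becomes

$$96+216x_1+365x_2+108y_1+125y_2\le65z.$$

## 5. Computational limits

In this section we examine the two main hypotheses of Theorem 1. We first show that, without centeredness, a formula by radicals may fail to exist even for independent returns on a box. The example encodes a shortest path that meets two skew lines. The use of Galois theory for such path problems goes back to Bajaj [4].

**Proposition 7.** *Let $h=\sqrt{23+13x_1+104x_2+y_1^2+y_2^2}$ and $Y=[0,2]\times[3,6]$. The value of $\Phi$ at $\bar x=(\frac12,\frac16)$, $\bar y=(\frac43,\frac72)$ is not expressible by radicals over $\mathbb Q$.*

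**Proof.** The polynomial

$$q(\tau):=4\tau^5+5\tau^4+2\tau^3-8\tau^2-10\tau-3$$

changes sign on each of the intervals $(-0.7,-0.6)$, $(-0.6,-0.5)$ and $(1.24,1.25)$. The squares of its five roots sum to $9/16<1.24^2$, so exactly three roots are real. None of them is an integer multiple of $1/4$, so $q$ has no rational root.

Modulo $3$ we have $q=\tau(\tau^4+2\tau^3+2\tau^2+\tau+2)$, and the quartic has no root. In view of its constant term, a factorization into irreducible quadratics would include $\tau^2+1$, which does not divide it. The quartic is thus irreducible modulo $3$, and so $q$ is irreducible over $\mathbb Q$. An irreducible quintic with exactly three real roots has the full symmetric group as its Galois group. Hence no root of $q$ is expressible by radicals.

Let $\tau$ be the positive root, and put

$$s:=\tau-1/\tau,\qquad R:=\tau+1/\tau,\qquad \kappa:=\sqrt{1+4/(R+2)^2}.$$

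Then $R^2=s^2+4$, $0.43<s<0.45$ and $2<R<2.05$. Expanding shows that

$$2s^2(R+2)^2-(1-s)^2\big((R+2)^2+R^2\big)=2q(\tau)/\tau^2=0.$$

This is equivalent to $s^2\big(8+(1-s)^2\big)=(1-s)^2R^2\kappa^2$.

Here $\lambda=(\frac12,\frac13,\frac16)$. The points

$$y^0=\big(2(1-s),\,3\big),\qquad y^1=\Big(3s,\,\frac{6R}{R+2}\Big),\qquad y^2=\Big(2,\,\frac{24}{R+2}\Big)$$

lie in $Y$ and satisfy $\sum_k\lambda_ky^k=\bar y$. The values $t_k=h(S_k,y^k)$ are

$$t_0=2(1-s)R\kappa/s,\qquad t_1=3R\kappa,\qquad t_2=12\kappa.$$

Let $\beta:=y^1/t_1$. The gradients $y^k/t_k$ agree with $\beta$ in all coordinates except two. In these,

$$\beta_2t_0=\frac{4(1-s)R}{s(R+2)}<3=y^0_2,\qquad \beta_1t_2=\frac{12s}{R}>2=y^2_1.$$

Since $y^0_2$ is at its lower bound and $y^2_1$ is at its upper bound, each $y^k$ attains the minimum in (4). Proposition 2 gives $\Phi=\kappa(2+R/s)$, that is,

$$\Phi^2=\Big(1+\frac4{(R+2)^2}\Big)\Big(2+\frac Rs\Big)^2\in\mathbb Q(\tau).$$

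This number exceeds $9$. At the root in $(-0.6,-0.5)$ we have $|R+2|\ge4/15$ and $|2+R/s|\le1/3$, so the same rational function of $\tau$ is less than $7$ there. Hence $\Phi^2$ is irrational. As $\mathbb Q(\tau)$ has prime degree, $\mathbb Q(\Phi^2)=\mathbb Q(\tau)$. If $\Phi$ were expressible by radicals, then $\tau$ would be as well. □

We turn to monotonicity. Theorem 1 applies to covariance matrices of the binary variables that satisfy (2). If the factor $2$ in (2) is lowered by any fixed amount, then $x^\top Cx$ remains submodular, but linear optimization over $\mathcal R_h$ becomes NP-hard even for $m=0$.

**Proposition 8.** *Fix $0<\epsilon<1$. It is NP-hard to decide whether $\mu x+\sqrt{x^\top Cx}\le\zeta$ for some binary $x$, given integer data $\mu,C,\zeta$ in which $C$ is symmetric and satisfies*

$$C_{ij}\le0\quad(i\ne j),\qquad C_{ii}\ge(2-\epsilon)\sum_{j\ne i}|C_{ij}|>0.$$

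**Proof.** We reduce from the NP-complete problem PARTITION: given positive integers $b_1,\dots,b_q$ with sum $B$, decide whether $bs=0$ for some $s\in\{\pm1\}^q$. Let $c^{(1)}_i:=4^iB$ and $c^{(2)}_i:=4^iB+b_i$. Each of these two vectors $c$ satisfies $\sum_{j<i}c_j<c_i/3$ for all $i$.

For such a vector $c$ and for $x,\hat x\in\{0,1\}^q$, put $s:=x-\hat x$ and $r:=x+\hat x-\mathbf 1$, so that $r_i^2+s_i^2=1$. Define

$$P_c:=(cs)^2-(cr)^2+2\sum_ic_i^2r_i^2.$$

We have

$$(cs)^2-(cr)^2=-\big(c(2x-\mathbf 1)\big)\big(c(2\hat x-\mathbf 1)\big),\qquad r_i^2=2x_i\hat x_i-x_i-\hat x_i+1.$$

So the only nonlinear terms in the multilinear form of $P_c$ are $-4c_ic_jx_i\hat x_j$ with $i\ne j$. If $r\ne0$ and $i$ is the last index with $r_i\ne0$, then $(cr)^2<\frac{16}9c_i^2$. Hence $P_c\ge(cs)^2$, with equality exactly when $r=0$, that is, when $s\in\{\pm1\}^q$.

Take disjoint sets of variables for $c^{(1)}$ and $c^{(2)}$, and let

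$$P:=2P_{c^{(1)}}+2P_{c^{(2)}},\qquad L:=c^{(1)}s^{(1)}+c^{(2)}s^{(2)}.$$

Then $P\ge L^2$, with equality exactly when $s^{(1)},s^{(2)}\in\{\pm1\}^q$ and $c^{(1)}s^{(1)}=c^{(2)}s^{(2)}$. The last equation reads

$$B\sum_i4^i\big(s^{(1)}_i-s^{(2)}_i\big)=bs^{(2)}.$$

Its left side is a multiple of $4B$ and $|bs^{(2)}|\le B$, so it forces $bs^{(2)}=0$. Conversely, a partition $s$ gives equality with $s^{(1)}=s^{(2)}=s$. Thus $P=L^2$ has a binary solution if and only if a partition exists.

Rename the $n=4q$ variables as $x_1,\dots,x_n$, and write

$$L=\sum_il_ix_i,\qquad P=p_0+\sum_ip_ix_i-2\sum_{i<j}p_{ij}x_ix_j.$$

The coefficients are integers and $p_{ij}\ge0$. Set

$$K:=|p_0|+\sum_i|p_i|+\sum_{i<j}p_{ij}+2\sum_i|l_i|,\qquad E:=\lceil1/\epsilon\rceil,\qquad H:=7nEK,\qquad M:=3EHK.$$

Add a variable $x_0$, and define the symmetric matrix $C$ by

$$C_{00}=H^2+p_0,\qquad C_{0i}=-M,\qquad C_{ii}=2M+2Hl_i+p_i,\qquad C_{ij}=-p_{ij}$$

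for $1\le i\le n$ and $i<j\le n$. The required dominance holds because $C_{00}\ge H^2-K\ge2nM$ and $C_{ii}\ge2M-HK\ge(2-\epsilon)(M+K)$.

Consider the objective $-3Hx_0-L+\sqrt{x^\top Cx}$, and note that $|L|\le H$. If $x_0=0$, its value is at least $-H$. If $x_0=1$, then $x^\top Cx=(H+L)^2+P-L^2$, so the value is at least $-2H$, with equality exactly when $P=L^2$. Taking $\zeta=-2H$ completes the reduction, since all numbers have polynomial length. □

## 6. Final remarks

We have shown that, for a nonnegative nondecreasing submodular $F$ and a centered polytope $Y$, the mixed 0–1 envelope and its supporting inequalities come from merging two sorted lists. Two extensions follow from the same proof.

The first concerns the $L_p$ objective mentioned in [3]. Let

$$h=\Big(F(x)+\sum_jd_jy_j^p\Big)^{1/p},\qquad Y=[0,1]^m,$$

with $d>0$ and $1<p<\infty$. Index $\bar y$ in nonincreasing order and use the representation of Remark 1. Replace squares and square roots by $p$th powers and $p$th roots in $r_{kj}$, in the $y$-step and in (10), and leave (8) and (9) unchanged. Propositions 1, 2 and 6 keep their proofs. The points $y^k$ again average to $\bar y$ and satisfy $h(S_k,y^k)=t_k$.

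Take $\beta_j=d_j\gamma_j^{p-1}$, with $\gamma_j:=0$ for $j>\ell$. If $t_k>0$, the $j$th partial derivative of $h(S_k,\cdot)$ at $y^k$ is $d_j\min\{1/t_k,\gamma_j\}^{p-1}$. This equals $\beta_j$ when $y_j^k<1$ and is at most $\beta_j$ otherwise, so $y^k$ is optimal in (4). If $t_k=0$, optimality follows from $\sum_jd_j\gamma_j^p\le1$ and Hölder's inequality. Hence the greedy algorithm computes this envelope as well.

The second concerns several risk functions that share $x$ but have separate continuous variables, each satisfying the hypotheses of Theorem 1. The sets $S_k$ and the weights $\lambda_k$ depend only on $\bar x$, so the decompositions in the proof can be carried out simultaneously. The convex hull of the joint epigraph is therefore described by the domain constraints and the inequalities (15) of the individual functions. This is a counterpart, for bounded variables, of a result in [11].

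Our results do not cover correlations between the binary and the continuous decisions, or constraints linking them, such as $y\le x$. We have not tested inequalities (15) within branch-and-bound. For independent returns on the cube they cost about as much to separate as the polymatroid inequalities, which makes such a study a natural next step.
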